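\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Poisson's equation and transition probabilities in polynomial time for fixed-dimensional Markov chains with a polyhedral potential, with applications to MaxWeight and shortest-queue networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov chains on $\Z^d$ with bounded jumps whose jump law is constant on each of finitely many rational cones, whose drift is minus a subgradient of a convex piecewise linear potential, and which satisfy a non-degeneracy condition. The dimension, the cones, the jump bound and the non-degeneracy constant are fixed. We prove that every entry $P^t(x,y)$ can be computed with error $2^{-L}$, deterministically, in time polynomial in $L$ and in the number of digits of $t$, $x$, $y$ and the transition probabilities. Stability is not required. If the potential is positive away from the origin, the same holds for the invariant probabilities and for every entry of the two standard solutions of Poisson's equation, the deviation matrix $D$ and the expected additive-type functional matrix $K$. The results are applied to join-the-shortest-queue, MaxWeight and back-pressure networks of any fixed size with rates bounded away from zero, and are extended to continuous time.
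\vskip 0.2cm
\noindent\textbf{Keywords:} Markov chains, Poisson's equation, deviation matrix, transient analysis, polynomial time, MaxWeight, join-the-shortest-queue
\vskip 0.2cm
\noindent\textbf{AMS 2020 Subject Classification:} 60J10, 60J22, 60K25, 68Q25.
\end{abstract}

\section{Introduction}

Consider a discrete-time Markov chain $\mathbf\Phi=\{\Phi_t,t\ge0\}$ on a countable set, with transition matrix $P$ and a unique invariant probability vector $\pi$. For a forcing function $g$ put $\bar g=g-\pi g$. Poisson's equation asks for a function $f$ with
\begin{equation}\label{poisson}
(I-P)f=\bar g .
\end{equation}
Under suitable conditions, both $Dg$ and $Kg$ are solutions, where
\[
D(x,y)=\sum_{t\ge0}\big(P^t(x,y)-\pi(y)\big),\qquad
K(x,y)=\E_x\sum_{t<T_\alpha}\big(\mathbb I(\Phi_t=y)-\pi(y)\big),
\]
and $T_\alpha$ is the first return time to a fixed recurrent state $\alpha$. These solutions determine the variance constant in the central limit theorem \cite{GM96}. They also serve as relative value functions in control and as control variates in simulation \cite{HM}.

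When only one coordinate of the chain is unbounded, (\ref{poisson}) can be solved by matrix-analytic methods. Dendievel, Latouche and Liu \cite{DLL13} did so for quasi-birth-and-death (QBD) processes. Liu, Liu and Zhao \cite{LLZ22} expressed $D$ and $K$ for a general chain through a finite censored chain and the Green matrix of the remaining states, and evaluated these for chains of $GI/G/1$-type with finitely many phases. For QBD processes the basic matrices are obtained by logarithmic reduction \cite{LR93}, and they can be computed in time polynomial in the number of digits of the input and of the output \cite{EWY10}.

A network has several unbounded coordinates, and hence infinitely many phases. For two coordinates there are boundary value methods \cite{FIM}, the compensation approach \cite{AWZ90} and quasi-Toeplitz arithmetic \cite{BMMR18}. For three or more, the general tools are truncation \cite{MGL}, aggregation \cite{ZG}, simulation \cite{HM} and heavy-traffic limits \cite{S04,MS16}. The cost of the first three grows like a power of the time $t$, of the initial state $|x|$, or of $1/(1-\rho)$, where $\rho$ is the load. It is therefore exponential in the number of digits of these data. The accuracy of a heavy-traffic limit cannot be adjusted. We know of no published polynomial-time algorithm even for three parallel queues under the join-the-shortest-queue rule.

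In this paper, we compute arbitrary entries of the infinite matrices $P^t$, $D$ and $K$ in polynomial time, for a class of chains in any fixed dimension. Let the state space be $\Z^d$, let $\nu_x$ be the law of the jump from $x$, and let $b(x)$ be its mean. Fix $d$, a finite set $\mathcal H$ of integer linear forms on $\R^d$, an integer $r$ and a number $\eta>0$. We assume the following.
\begin{itemize}
\item[(A1)] $\nu_x$ is supported in $[-r,r]^d$ and depends on $x$ only through the signs ($+$, $0$ or $-$) of $h(x)$, $h\in\mathcal H$.
\item[(A2)] There is a convex function $\varphi$ on $\R^d$, called the potential, which is linear on each cone cut out by the hyperplanes $h=0$ and satisfies $-b(x)\in\partial\varphi(x)$ for all $x\in\Z^d$.
\item[(A3)] $\nu_x(0)\ge\eta$ for all $x$. For each $i$ there is a sign $\epsilon_i$ such that $\nu_x(e_i)\ge\eta$ if $x_i\le0$, and $\nu_x(\epsilon_ie_i)\ge\eta$ if $x_i>0$.
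\end{itemize}
The finitely many probabilities $\nu_x(y)$ are rational and are part of the input.

Our first main result, Theorem \ref{main}, states that $P^t(x,y)$ can be computed with error $2^{-L}$ in time polynomial in $L$ and in the binary length of $t$, $x$, $y$ and the input. The chain may be positive recurrent, null recurrent or transient. Our second main result, Theorem \ref{poi}, gives the same conclusion for $\pi$, $D$, $K$ and the variance constant when $\varphi>0$ away from the origin. There is no restriction on the distance from the stability boundary or on the states. The degree of the polynomial depends on the fixed data. The results apply to join-the-shortest-queue, MaxWeight and back-pressure networks \cite{TE92}, with any number of bottlenecks. Some assumption beyond (A1) is needed, since walks of that kind can simulate counter machines \cite{G02}.

The proof is an induction over the cones, and it distinguishes two regimes. Where the chain moves diffusively, $P^t(x,y)$ is exponentially close to a piecewise polynomial on a geometric mesh, and we find this approximation by least squares. Where the chain moves at fluid speed, $P^t(x,y)$ has thin layers whose positions depend on the input. There we write it in terms of a \emph{bounded} number of simpler kernels, and evaluate the result by Barvinok's summation over lattice points \cite{B94}. Geometric meshes come from the $hp$ finite element method \cite{GB86}. The description of MaxWeight dynamics as a perturbed subgradient flow is used in \cite{STG20}.

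Section 2 contains preliminaries. Section 3 treats the matrices $P^t$, and Section 4 treats Poisson's equation. Queueing networks are the subject of Section 5, continuous time is considered in Section 6, and Section 7 contains concluding remarks.

\section{Preliminaries}

The letters $C$ and $c$ denote positive constants that depend only on $d,\mathcal H,r,\eta$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^1$ norm. The integer $L$ is at least the binary length of the input, and we may assume that it exceeds any given constant. All times in the computations are at most $2^{CL}$. A quantity is \emph{negligible} if it is $O(2^{-CL})$ for every $C$, and $\approx$ denotes equality up to a uniformly negligible error.

\subsection{Local chains}

Add the coordinate forms to $\mathcal H$. The cones cut out by $\mathcal H$ can be subdivided into a unimodular fan $\Sigma$, see \cite[Section 2.6]{F93}. This is a finite family of cones which covers $\R^d$ and is closed under taking faces, in which any two cones meet in a common face and each cone is generated by part of a basis of $\Z^d$. Let $\xi_a$ be the generator of the ray $a$, and let $\xi_\sigma$ be the sum of the generators of $\sigma\in\Sigma$.

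The \emph{local chain} $P_\sigma$ on $\Z^d$ has at $x$ the jump law $\nu_{x+n\xi_\sigma}$, and its potential is $\varphi_\sigma(x)=\varphi(x+n\xi_\sigma)-\varphi(n\xi_\sigma)$. Here $n$ is taken so large that neither expression depends on it. The function $\varphi_\sigma$ is convex and positively homogeneous, and the drift of $P_\sigma$ at $x$ lies in $-\partial\varphi_\sigma(x)$. For $\sigma=\{0\}$ we recover $P$.

Fix $\sigma$. A ray $a\not\subset\sigma$ is \emph{adjacent} if it spans a cone of $\Sigma$ together with $\sigma$. We write $P_a$ and $\varphi_a$ for the local chain and the potential of that cone. Every $x\in\R^d$ has a unique representation
\[
x=\omega(x)+\sum_{a\ \rm adjacent}u_a(x)\xi_a,\qquad \omega(x)\in\operatorname{span}\sigma,\quad u_a(x)\ge0,
\]
such that $\sigma$ and the rays with $u_a(x)>0$ span a cone of $\Sigma$. If $x\in\Z^d$, then the $u_a(x)$ are integers and $\omega(x)$ lies in $\Gamma:=\Z^d\cap\operatorname{span}\sigma$. The matrix $P_\sigma$ commutes with translations by $\Gamma$. Thus it has the repeating rows of a chain of $GI/G/1$-type, with a vector level $\omega$ and a countable phase $u$.

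Let $x^\perp$ be the orthogonal projection of $x$ on $\sigma^\perp$. The map $u$ is Lipschitz and depends only on $x^\perp$, and $c|x^\perp|\le\|u(x)\|\le C|x^\perp|$. A subset of $\sigma^\perp$ is identified with the set of states that project into it. On $U_a:=\{u_a>0\}$ the rows of $P_a$ and $P_\sigma$ agree, and $\varphi_a=\varphi_\sigma$ on the closure of $U_a$. The \emph{leading ray} of $y\in\sigma^\perp\setminus\{0\}$ is the ray $a$ that maximizes $u_a(y)$, ties being broken in a fixed order. For this ray,
\begin{equation}\label{lead}
u_a(y)\ge\|u(y)\|/d\qquad\text{and}\qquad\{y':|y'-y|\le c|y|\}\subset U_a .
\end{equation}

\subsection{The fluid model}

Let $\psi$ and $\psi_a$ be the restrictions of $\varphi_\sigma$ and $\varphi_a$ to $\sigma^\perp$. The \emph{velocity} $v(y)$ is minus the element of least norm of $\partial\psi(y)$, and $s(y)=|v(y)|\le C$ is the \emph{speed}. Let $z_t(y)$ solve $\dot z\in-\partial\psi(z)$ with $z_0=y$. There is a vector $w\in\operatorname{span}\sigma$ with $\varphi_\sigma(x)=\psi(x^\perp)-\langle w,x\rangle$. Hence the flow of $\varphi_\sigma$ is $\hat z_t(x)=(x-x^\perp)+tw+z_t(x^\perp)$. The flow of $\varphi_a$ splits in the same way, with $\psi_a$ in place of $\psi$.

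\begin{lemma}\label{fluid}
(i) The right derivative of $z_t$ is $v(z_t)$, that of $\psi(z_t)$ is $-s(z_t)^2$, and $s(z_t)$ is nonincreasing. Moreover,
\begin{equation}\label{brezis}
|z_t(y)-z_t(y')|\le|y-y'|,\qquad s(z_t(y))\le s(y')+|y-y'|/t .
\end{equation}
The same holds for the flow of $\psi_a$.

(ii) The velocity takes at most $C$ values, and $z_t(0)=tv(0)$. Every path $z_t(y)$ is polygonal with at most $C$ segments, and its leading ray changes at most $C$ times.

(iii) We have $\psi(y)=-\langle v(y),y\rangle$ and $s(y)\ge s(0)=\max(0,-\min_{|y'|=1}\psi(y'))$. The function $|z_t|^2$ is convex in $t$, and $\psi(z_t)/|z_t|$ is nonincreasing as long as $z_t\ne0$.
\end{lemma}

\begin{proof}
Part (i) holds for every finite convex function, see \cite[Theorems 3.1 and 3.2]{B73}.

The directional derivative of $\psi$ at $y$ along $v(y)$ is $-s(y)^2$. As $\psi$ is polyhedral, it follows that $-v(y)\in\partial\psi(y+tv(y))$ for small $t$. So every path starts with a straight segment. At the end of a maximal segment, minus the old velocity is still a subgradient, so the new speed is strictly smaller. Since $\partial\psi$ is constant on the relative interior of each projected cone, there are at most $C$ velocities and segments. The identity for $z_t(0)$ follows from homogeneity. On each segment, every $u_a$ is piecewise linear with at most $C$ pieces. This proves (ii).

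By homogeneity, $\psi$ is the support function of $\partial\psi(0)$, and $\partial\psi(y)$ is the face of this set exposed by $y$. This gives the first two statements of (iii). The derivatives of $|z_t|^2$ and $\psi(z_t)/|z_t|$ are $-2\psi(z_t)$ and $(\psi(z_t)^2-s(z_t)^2|z_t|^2)/|z_t|^3$. The former is nondecreasing and the latter is nonpositive.
\end{proof}

\begin{lemma}\label{conc}
Every local chain started at $x$ satisfies, for all $t\ge1$ and $\lambda>0$,
\[
\mathbb P_x\Big(\max_{j\le t}|\Phi_j-\hat z_j(x)|>\lambda\sqrt t\Big)\le Ce^{-c\lambda^2}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_j=\Phi_j-\hat z_j(x)$. Monotonicity of $\partial\varphi_\sigma$ and boundedness of the jumps and velocities give $\E[|\Delta_{j+1}|^2\mid\Phi_0,\dots,\Phi_j]\le|\Delta_j|^2+C$. Hence $(|\Delta_j|^2+t)^{1/2}$ has bounded increments, whose conditional means are at most $C/\sqrt t$. Now apply the maximal form of Azuma's inequality.
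\end{proof}

Call a path \emph{tame} if $|\Phi_j-\hat z_{j-i}(\Phi_i)|\le L\sqrt{j-i}$ for all $i<j$. By Lemma \ref{conc}, a path of length $2^{CL}$ fails to be tame with probability at most $e^{-cL^2}$, whatever the initial state. We write $Y_t=\Phi_t^\perp$. The next lemma uses a dyadic argument of the kind known for the last iterate of stochastic gradient descent \cite{SZ13}.

\begin{lemma}\label{slow}
Let $Y_0,\dots,Y_t$ be the projection of a tame path of $P_\sigma$, and put $\bar s=s(z_{t/2}(Y_0))$. Let $1\le n\le t/2$ or $n=t$. Then $q_n:=z_n(Y_{t-n})$ satisfies
\[
|q_n-Y_t|\le L\sqrt n,\qquad s(q_n)\le\bar s+CL/\sqrt n,\qquad \psi(Y_t)\le\psi(q_n)+C\bar sL\sqrt n+CL^3 .
\]
The same holds for a tame path of $P_a$, with the flow and the speed of $\psi_a$.
\end{lemma}

\begin{proof}
The first bound is tameness. Put $s_n=s(z_{n/2}(Y_{t-n}))\ge s(q_n)$, so that $s_t=\bar s$. If $2n\le n'\le t$, the point $z_{n'-n}(Y_{t-n'})$ has speed at most $s_{n'}$ and lies within $L\sqrt{n'}$ of $Y_{t-n}$. By (\ref{brezis}), $s_n\le s_{n'}+2L\sqrt{n'}/n$. Summing along a sequence from $n$ to $t$ whose successive ratios lie in $[2,4]$ gives the second bound.

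For $n'\ge2$ and $n''=\lfloor n'/2\rfloor$, convexity gives
\[
\psi(q_{n''})-\psi(q_{n'})\le s(q_{n''})|q_{n''}-q_{n'}|\le C\bar sL\sqrt{n'}+CL^2 .
\]
Sum over the at most $CL$ values $n'=n,\lfloor n/2\rfloor,\dots$, and use $\psi(Y_t)\le\psi(q_1)+CL$.
\end{proof}

Let $\theta=\max(0,-\min_a\psi(\xi_a^\perp))$, where $a$ runs over the adjacent rays, and let $\theta=0$ if there are none. Define the \emph{height}
\[
H(y)=\psi(y)+2\theta\|u(y)\|=\sum_a\big(\psi(\xi_a^\perp)+2\theta\big)u_a(y).
\]
The coefficients in the last sum are at least $\theta$. Together with Lemma \ref{fluid}(iii), this gives
\begin{equation}\label{height}
c\theta\le s(0)\le C\theta,\qquad c\big(|\psi(y)|+\theta|y|\big)\le H(y)\le Cs(y)|y| .
\end{equation}
The chain moves diffusively where the height is small, as the next lemma shows.

\begin{lemma}\label{zone}
Let $M\ge L^2$ and $\theta\sqrt t\le M$.

(i) If $H(y)\le M^2$, then $|z_t(y)-y|\le CM\sqrt t$.

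(ii) If a tame path of $P_\sigma$ has $H(Y_0)\le M^2$ or $|Y_0|\le M\sqrt t$, then $H(Y_t)\le CM^2$.
\end{lemma}

\begin{proof}
Comparison with $z_t(0)$ gives $|z_t(y)|\le|y|+C\theta t$. If $H(y)\le M^2$, it follows that
\begin{equation}\label{energy}
\int_0^ts(z_{t'})^2\,dt'=\psi(y)-\psi(z_t)\le M^2+C\theta|z_t|\le CM^2 .
\end{equation}
The Cauchy--Schwarz inequality now gives (i).

In both cases of (ii) we have $\bar s\le CM/\sqrt t$ and $\psi(z_t(Y_0))\le CM^2$. In the first case this follows from (\ref{energy}) and the monotonicity of $s(z_t)$ and $\psi(z_t)$. In the second it follows from (\ref{brezis}) with $y'=0$ and from $\psi(z_t)\le\bar s|z_t|$. Lemma \ref{slow} with $n=t$ yields $\psi(Y_t)\le CM^2$. Finally, $\theta|Y_t|\le\theta(|Y_0|+C\theta t+L\sqrt t)\le CM^2$.
\end{proof}

\subsection{Formulas and polynomial approximation}

Polynomials have rational coefficients and are written densely, so that the degree counts in unary. We use the weighted form of Barvinok's theorem \cite{B94,DHKW06}.

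\begin{lemma}\label{barvinok}
Let $n$ be fixed. Given a rational polytope $\Pi\subset\R^n$ and a polynomial $p$, the sum $\sum_{\zeta\in\Pi\cap\Z^n}p(\zeta)$ can be computed exactly in polynomial time.
\end{lemma}

A \emph{formula} is a finite sum of functions of the form
\[
\zeta\mapsto\sum_{\zeta':\,(\zeta,\zeta')\in\Pi}p(\zeta,\zeta'),
\]
where $\zeta$ and $\zeta'$ are integer vectors with at most $C$ coordinates, $\Pi$ is a rational polytope and $p$ is a polynomial. By Lemma \ref{barvinok}, a formula can be evaluated in time polynomial in its size. A function $F$ is \emph{tractable on a set} $G$ if one can construct, in time polynomial in $L$, a formula that is within $2^{-L}$ of $F(\zeta)$ for all $\zeta\in G$ with $|\zeta|_\infty\le2^L$.

A set is \emph{polyhedral} if it is a Boolean combination of polynomially many rational half-spaces. In fixed dimension, its lattice points in a box can be split in polynomial time among disjoint polytopes. Hence formulas are closed under linear combinations, products, integer affine substitutions, multiplication by the indicator of a polyhedral set, and summation over a variable in a box. We shall nest products and summations only a bounded number of times, so sizes stay polynomial. All sums have at most $2^{CL}$ terms. The resulting loss of accuracy is compensated by constructing the ingredients with $CL$ in place of $L$, which we do without further mention.

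The last lemma is a criterion for approximation by polynomials.

\begin{lemma}\label{poly}
Let $p\le d+1$, let $|\cdot|_*$ be any Euclidean norm on $\R^p$, and let $k\ge1$ be an integer. Let $\gamma$ be a lattice translate of the probability measure on $\{\zeta\in\Z^p:|\zeta|_*\le k\}$ proportional to $e^{-|\zeta|_*^2}$. Put $SF(\zeta)=\sum_{\zeta'}\gamma(\zeta')F(\zeta+\zeta')$. Suppose that $|F|\le1$ on $\Z^p$, and that $|(I-S)^kF|\le\varepsilon$ on a set $R$ of $|\cdot|_*$-diameter at most $M$. Then on $R$ the function $F$ is within $\varepsilon+C2^{-k}$ of a real polynomial of degree at most $C(k+M^2)$.
\end{lemma}

\begin{proof}
The binomial theorem gives $F=(I-S)^kF+SF'$ with $|F'|\le2^k$. By the Poisson summation formula, $\sum_\zeta e^{-|\zeta|_*^2/2}\le2^{p/2}\sum_\zeta e^{-|\zeta|_*^2}$, and $\sum_\zeta e^{-|\zeta-\zeta'|_*^2}$ is maximal over $\zeta'\in\R^p$ at $\zeta'=0$. By the first fact, removing the truncation from $\gamma$ changes $SF'$ by at most $C2^ke^{-k^2/2}$. By the second, the resulting Gaussian convolution extends to an entire function bounded by $2^k\exp(|\operatorname{Im}\zeta|_*^2)$. Expand it about a point of $R$ and apply Cauchy's estimate on complex lines. The Taylor remainder after degree $n$ is at most $2^{k-n}e^{4M^2}$ on $R$.
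\end{proof}

\section{Transition probabilities}

\begin{theorem}\label{main}
Under (A1)--(A3), the function $(t,x,y)\mapsto P^t(x,y)$ is tractable on $\Z_+\times\Z^d\times\Z^d$. In particular, $P^t(x,y)$ can be computed with error $2^{-L}$ by a deterministic algorithm, in time polynomial in $L$ and in the binary length of $t$, $x$, $y$ and the transition probabilities.
\end{theorem}

We prove this for all local chains, by induction on the codimension of $\sigma$. We say that $P_\sigma$ is tractable \emph{from} $G$ if $P_\sigma^t(x,y)$ is tractable on the set of triples with $x\in G$. Three lemmas are needed. The first is a coupling estimate.

\begin{lemma}\label{couple}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every local chain satisfies
\[
\|P_\sigma^t(x,\cdot)-P_\sigma^t(x',\cdot)\|\le\varepsilon\qquad\text{for all }x,x'\text{ and all }t\ge C_\varepsilon|x-x'|^2 .
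\]
\end{lemma}

\begin{proof}
We use induction on the codimension of $\sigma$, for all $\eta$ at once and without assuming rational data. The \emph{overlap} of two laws is $\sum_y\min(\mu(y),\mu'(y))$. It does not decrease under $P_\sigma$. Say that $x$ and $x'$ \emph{meet at scale} $\ell$ if their $t$-step laws have overlap at least $c$ for some $t\le C\ell^2$. Steps 1--4 show that this holds whenever $\ell\ge|x-x'|$ is a positive integer.

\emph{Step 1: bounded distances and translations.} By (A3), each coordinate $i$ is of one of two kinds. Either one of the jumps $\pm e_i$ has probability at least $\eta$ at every state of $P_\sigma$, or $\sigma\subset\{x_i=0\}$ and the unit jump towards $x_i=0$ always has probability at least $\eta$. Therefore two states at bounded distance can be steered to a common state in a bounded number of steps. This settles bounded $\ell$.

A generator $\xi$ of $\sigma$ vanishes in the coordinates of the second kind. So $\xi=\xi'-\xi''$, where $P_\sigma^n(x,x+\xi')\ge c$ and $P_\sigma^n(x,x+\xi'')\ge c$ for a fixed $n$ and all $x$. In each block of $n$ steps, with a fixed probability and independently of the past, the increment is thus $\xi''$ plus $\xi$ times a fair coin. These coins do not affect later increments. This is Mineka's device \cite{M73}. A unit shift changes the law of a sum of $j$ coins by at most $C/\sqrt{j+1}$. Averaging over $j$ and adding over the generators, we get
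\begin{equation}\label{shift}
\|P_\sigma^t(x+\omega,\cdot)-P_\sigma^t(x,\cdot)\|\le C|\omega|/\sqrt t,\qquad\omega\in\Gamma .
\end{equation}
This proves the lemma when $\sigma$ has codimension zero.

\emph{Step 2: a fast fluid path.} We claim that there are constants $C_1,C_2$ such that the overlap at time $C_1\ell^2$ is at least $1/2$, provided that $s(z_t(x^\perp))\ge C_2/\ell$ for $t\le C_1\ell^2$.

By Lemma \ref{conc} there is a constant $B$ such that, for any $t\ge\ell^2$, each of the two chains stays within $B\sqrt t$ of $\hat z(x)$ up to time $t$ with probability at least $0.99$. By induction there is an integer $A\ge3$ such that, under any $P_a$, two states at distance at most $2B\sqrt t$ have $(A-1)t$-step laws within $0.01$ of each other. Put $t_j=A^j\ell^2$ for $0\le j\le J$, and $C_1=A^J$.

By Lemma \ref{fluid}, the times $t\le t_J$ with $|z_t(x^\perp)|\le CB\sqrt{t_J}$ form an interval, whose length is at most $\ell^2$ if $C_2$ is large in terms of $C_1$. This interval meets at most two of the intervals $[t_j,t_{j+1}]$. The leading ray changes a bounded number of times. So, for a suitable constant $J$, there is an interval $[t_j,t_{j+1}]$ on which $|z_t(x^\perp)|>CB\sqrt{t_J}$ and the leading ray is a fixed $a$. By (\ref{lead}), each chain stays in $U_a$ during this interval with probability at least $0.99$, and there it moves according to $P_a$. The claim follows. We choose $C_1,C_2$ so that it also holds with $\eta/2$ in place of $\eta$.

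\emph{Step 3: a small stability margin.} Let $\delta=\psi(y_*)$ be the minimum of $\psi$ on the unit sphere of $\sigma^\perp$. Suppose that $\delta\le C_3/\ell$, where $C_3$ is any given constant. By Step 1 we may assume that $\ell$ is large. By moving probability between the jump $0$ and the unit jumps in (A3), we add the vector $\beta=(C_2+C_3)y_*/\ell$ to every drift. The new chain satisfies (A1)--(A3) with $\eta/2$ and with potential $\varphi-\langle\beta,\cdot\rangle$. By Lemma \ref{fluid}(iii), all its speeds in $\sigma^\perp$ are at least $C_2/\ell$. Hence its laws $\tilde\mu,\tilde\mu'$ at time $C_1\ell^2$ have overlap at least $1/2$.

Let $\mu,\mu'$ be the original laws at that time. The second moment of the likelihood ratio of the paths is at most $(1+C|\beta|^2)^{C_1\ell^2}\le C$. So $\sum\tilde\mu^2/\mu\le C$, and likewise for $\mu'$. For every $B'>0$ we obtain
\[
\tfrac12\le\sum\min(\tilde\mu,\tilde\mu')\le B'\sum\min(\mu,\mu')+2C/B' .
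\]
Taking $B'=8C$ shows that $x$ and $x'$ meet at scale $\ell$.

\emph{Step 4: a large stability margin.} Let $\delta>C_2/\ell$. Away from $0$ the speed is at least $\delta$. So Step 2 applies, unless $z_t(x^\perp)=0$ at $t=C_1\ell^2$. In the latter case both chains have $\E|Y_t|^2\le C\ell^2$ at that time. Moreover,
\[
\E|Y_{t+1}|^2\le\E|Y_t|^2-2\delta\,\E|Y_t|+C .
\]
Summing over the next $\ell^2$ steps gives a common time $t\le C\ell^2$ at which $\E|Y_t|\le C/\delta$ for both chains. With probability at least $1/2$, each chain then has $|Y_t|\le C/\delta$ and $|\Phi_t-\hat z_t(x)|\le C\ell$. For two such states $y,y'$ there is $\omega\in\Gamma$ with $|\omega|\le C\ell$ and $|y+\omega-y'|\le C/\delta$. By Step 3, $y+\omega$ and $y'$ meet at scale $\lceil C/\delta\rceil\le C\ell$. By (\ref{shift}), $y$ and $y'$ meet at scale $\ell$, and hence so do $x$ and $x'$.

\emph{Step 5: iteration.} Let $A$ now be a large integer, let $t_j=A^j\ell^2$, and let $d_j$ be the $\ell^1$ distance between the two laws at time $t_j$. A ball of radius $c\sqrt{At_j}$ about $\hat z_{t_j}(x)$ carries all but $C/A$ of each law. Any two states of this ball have overlap at least $c$ after $t_{j+1}-t_j$ steps. Hence $d_{j+1}\le(1-c)d_j+C/A$, with $c$ and $C$ independent of $A$. It remains to choose $A$, and then $j$, large in terms of $\varepsilon$.
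\end{proof}

The second lemma treats the diffusive regime.

\begin{lemma}\label{diffusive}
Suppose that $P_a$ is tractable from $\Z^d$ for every adjacent ray $a$. Let $M=L^m$ for a fixed integer $m\ge2$. Then $P_\sigma$ is tractable from $\{H\le M^2\}$.
\end{lemma}

\begin{proof}
In Steps 1--4 we consider the times $t\le T:=\min(2^L,M^2/\theta^2)$. Put $N=M^2\ge L^4$ and $k=\lceil L^{3/2}\rceil$. By Lemma \ref{zone}(ii), tame paths from $\{H\le2M^2\}$ stay in a set $Z=\{H\le CM^2\}$ up to time $2T$. By Lemma \ref{zone}(i), tame paths from $Z$ satisfy
\begin{equation}\label{diff}
|\Phi_t-\Phi_0-tw|\le N\sqrt t,\qquad t\le2T .
\end{equation}

\emph{Step 1: the mesh.} Divide the positive integers into dyadic intervals $[j,2j)$. A \emph{cell} is a set of possible values of $u$ in which each coordinate is either $0$ or ranges over a dyadic interval. Consider a dyadic time interval $[n,2n)$ with $n\le T$, and a cell $Q$ for $u(x)$ that meets $\{H\le M^2\}$. Then $H\le2M^2$ on $Q$.

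Call the pair $(n,Q)$ \emph{far} if $u_a\ge N^2\sqrt n$ on $Q$ for some $a$. By (\ref{diff}), tame paths then stay in $U_a$, so $P_\sigma^t(x,y)\approx P_a^t(x,y)$.

Otherwise put $\omega=\omega(y)-\omega(x)$. By (\ref{diff}), $P_\sigma^t(x,y)$ is negligible unless $\max_au_a(y)\le3N^2\sqrt n$ and $(t,\omega)$ lies in
\[
R=\{(t,\omega)\in\Z\times\Gamma:\ n\le t<2n,\ |\omega-tw|_\infty\le N^3\lceil\sqrt n\rceil\}.
\]
Let $Q'$ be a cell that meets this range of $u(y)$. The kernel is a function of $(u(x),u(y),t,\omega)$. We claim that on $Q\times Q'\times R$ it is negligibly close to a polynomial whose degree is bounded by a fixed power of $L$.

It suffices to prove this separately for each coordinate of $u(x)$, for each coordinate of $u(y)$, and for the group $(t,\omega)$, with the other variables held fixed. Indeed, the corresponding orthogonal projections in $\ell^2(Q\times Q'\times R)$ commute, the error of their product is at most the sum of their errors, and the product set has at most $2^{CL}$ points.

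\emph{Step 2: the phase variables.} Let $u_a(x)$ or $u_a(y)$ range over $[j,2j)$, where $j\le3N^2\sqrt n$. If $j\le N^4$, interpolate exactly. Otherwise put $t'=\lfloor j^2/N^5\rfloor\le n$. By (\ref{diff}), along a tame path from $Z$ the coordinate $u_a$ changes by less than $j/2$ in $t'$ steps. In the two cases we obtain, respectively,
\[
P_\sigma^t(x,y)\approx(P_a^{t'}f)(x)\qquad\text{and}\qquad P_\sigma^t(x,y)\approx(\mu P_a^{t'})(y).
\]
Here $f=P_\sigma^{t-t'}(\cdot,y)$, and $\mu$ is the restriction of $P_\sigma^{t-t'}(x,\cdot)$ to $Z\cap\{u_a\ge j/2\}$.

Regard the right-hand sides as functions on a lattice line in the direction $\xi_a$. We apply Lemma \ref{poly} with $p=1$, $|\zeta|_*=|\zeta|/\ell$, $\ell=j/N^4$ and centred $\gamma$. The operator $S$ is an average of translations along $\xi_a$ of length at most $Ck\ell$, and it commutes with $P_a$. Since $t'\ge Ck^3\ell^2$, Lemma \ref{couple} shows that each row of $(I-S)P_a^{\lfloor t'/k\rfloor}$ has norm at most $1/2$. So each row of $(I-S)^kP_a^{t'}$ has norm at most $2^{-k}$. The interval has $|\cdot|_*$-diameter at most $N^4$, and Lemma \ref{poly} gives the required polynomial.

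\emph{Step 3: time and level.} If $n\le N^8$, all sides of $R$ have polynomial length, and we interpolate exactly. Otherwise put $\ell=\lfloor\sqrt n/N^3\rfloor$ and
\[
|(t,\omega)|_*^2=t^2/\ell^4+|\omega-tw|^2/\ell^2 .
\]
Then $R$ has diameter at most $CN^6$. Centre $\gamma$ at $(k\ell^2,\omega_0)$, where $\omega_0\in\Gamma$ is nearest to $k\ell^2w$. On the support of $\gamma$ we have $0\le t\le2k\ell^2$ and $|\omega-tw|\le k\ell+C$.

Fix $x$, and fix $y_0$ with $\omega(y_0)=\omega(x)$. Let $F(t,\omega)=P_\sigma^t(x,y_0+\omega)$ for $t\ge0$, and $F=0$ for $t<0$. Let $W$ be the Markov kernel that draws $(t,\omega)$ from $\gamma$, runs the chain for $t$ steps and then translates it by $-\omega$. It commutes with $P_\sigma$, and
\[
(I-S)^kF(t,\omega)=\big[(I-W)^kP_\sigma^t\big](x,y_0+\omega),\qquad t\ge0 .
\]
By (\ref{diff}), $W$ moves a state of $Z$ by at most $N^2\ell$, except with negligible probability. Put $t'=\lceil CN^4\ell^2\rceil$ and $B=(I-W)P_\sigma^{t'}$. By Lemma \ref{couple}, the rows of $B$ have norm at most $1/2$ on $Z$. All its rows have norm at most $2$.

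We have $k(t'+2k\ell^2)\le n$. So, for $i\le k$, the row $B^i(x,\cdot)$ is a signed combination, of total weight at most $2^i$, of $\Gamma$-translates of laws $P_\sigma^{t''}(x,\cdot)$ with $t''\le n$. Since $Z$ is $\Gamma$-invariant, the variation of this row outside $Z$ is at most $2^ie^{-cL^2}$. Therefore
\[
\|B^{i+1}(x,\cdot)\|\le\tfrac12\|B^i(x,\cdot)\|+2^{i+1}e^{-cL^2},
\]
and $\|B^k(x,\cdot)\|$ is negligible. As $(I-W)^kP_\sigma^t=B^kP_\sigma^{t-kt'}$ for $t\ge n$, Lemma \ref{poly} applies. This proves the claim of Step 1.

\emph{Step 4: least squares.} Restrict $x$ to $\mathcal X=\{H\le M^2,\ |x|_\infty\le2^L\}$, and $y$ to $|y|_\infty\le(r+1)2^L$. Let $\mathcal V$ be the span of the following formulas, each taken to be zero outside its region. For a far pair, take a formula for $P_a^t(x,y)$ with error $2^{-C'L}$, where $C'$ is a large constant. For each set $Q\times Q'\times R$, take all monomials up to the degree found above. These are polynomially many formulas. Minimize over $F\in\mathcal V$ the residual
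\[
\sum_{x\in\mathcal X}\ \sum_{1\le t\le T}\ \sum_y\Big(F(t,x,y)-\sum_{y'}F(t-1,x,y')P_\sigma(y',y)\Big)^2,
\]
where $F(0,x,y)=\mathbb I(x=y)$. The normal equations are rational and are assembled exactly by Lemma \ref{barvinok}. So a minimizer can be found in polynomial time.

By Steps 1--3, some element of $\mathcal V$ is uniformly within $2^{1-C'L}$ of $P_\sigma^t(x,y)$. Hence the minimum is at most $2^{(C-2C')L}$, with $C$ independent of $C'$. Since $P_\sigma$ is an $\ell^1$ contraction, $\|F(t,x,\cdot)-P_\sigma^t(x,\cdot)\|$ is at most the sum of the absolute residuals. For the minimizer this is at most $2^{-L}$, if $C'$ is large.

\emph{Step 5: later times.} It remains to consider $\theta>0$. Put $T_1=\lceil M^6/\theta^2\rceil$. Steps 1--4, with $M^4$ in place of $M$, cover the times $t\le T_1$. For $t\ge T_1$, a tame path from $\{H\le M^2\}$ satisfies, by (\ref{height}),
\[
|Y_t-tv(0)|\le CM^2/\theta+L\sqrt t\le C|tv(0)|/L .
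\]
It therefore stays in $U_a$, where $a$ is the leading ray of $v(0)$. So $P_\sigma^t(x,y)\approx(P_\sigma^{T_1}P_a^{t-T_1})(x,y)$, which is tractable.
\end{proof}

The third lemma concerns a path that heads for the origin of $\sigma^\perp$ at fluid speed. Such a path may miss the origin at any scale. The lemma shows that a definite fraction of its speed is then no longer available for another approach.

\begin{lemma}\label{cross}
There are rational constants $\kappa,\varepsilon>0$, and polyhedral sets $A_a\subset U_a$ computable in polynomial time, with the following property. Let $p\in\sigma^\perp$ have leading ray $a$, height $H(p)\ge L^4$ and speed $s$. Let $Y$ be the projection on $\sigma^\perp$ of a tame path of $P_a$ with $|Y_0-p|\le\varepsilon|p|$. Then $Y_0\in A_a$, and whenever exactly one of $Y_{t-1},Y_t$ lies in $A_a$,
\[
H(Y_t)\le CL^4\qquad\text{or}\qquad\psi(Y_t)\le(1-3\kappa)s|Y_t| .
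\]
\end{lemma}

\begin{proof}
The ratio $\chi(y)=u_a(y)/\|u(y)\|$ is Lipschitz on the unit sphere. Since $\psi$ has at most $C$ velocities, there is a rational $\beta\in[\frac1{4d},\frac1{2d}]$ of bounded length such that $|\beta-\chi(-v)|\ge2c$ for every nonzero velocity $v$. Put $A_a=\{u_a>\beta\|u\|\}$. A point $q$ with $|\chi(q)-\beta|\le c$ lies in $U_a$, and its angle with each $-v$ is bounded below. By Lemma \ref{fluid}(iii) there is therefore a constant $\kappa\in(0,1/4)$ such that
\begin{equation}\label{angle}
\psi(q)\le(1-4\kappa)s(q)|q|\qquad\text{whenever }|\chi(q)-\beta|\le c .
\end{equation}

By (\ref{lead}), $p$ lies in $A_a$ at distance at least $c|p|$ from the set $\{u_a=\beta\|u\|\}$. So $Y_0\in A_a$ if $\varepsilon$ is small. At a crossing time $t$, the point $Y_t$ is within $C$ of that set. Hence $\psi(Y_t)\le\psi_a(Y_t)+C$. Also, $\psi_a=\psi$ near $p$, so that
\[
c|p|-C\le|Y_t-p|\le\varepsilon|p|+st+L\sqrt t .
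\]
By (\ref{height}) we have $s|p|\ge cL^4$, and so this forces $st\ge c|p|$. By (\ref{brezis}), the number $\bar s$ in Lemma \ref{slow} is at most $s+2\varepsilon|p|/t\le(1+C\varepsilon)s$. Apply that lemma with $n=\lceil(L/(\varepsilon s))^2\rceil$, which is at most $t/2$. It gives a point $q$ whose speed for $\psi_a$ is at most $(1+C\varepsilon)s$, and for which
\[
|q-Y_t|\le CL^2/(\varepsilon s),\qquad\psi(Y_t)\le\psi_a(q)+CL^3 .
\]

If $s|Y_t|\le L^4$, then $\psi_a(q)\le2s|q|\le CL^4$. Since $\theta\le Cs$, we get $H(Y_t)\le CL^4$. If $s|Y_t|>L^4$, then $q$ is within $|Y_t|/L$ of both $Y_t$ and the set $\{u_a=\beta\|u\|\}$. So (\ref{angle}) applies to $q$, and $\psi_a=\psi$ near $q$. Thus
\[
\psi(Y_t)\le\big[(1-4\kappa)(1+C\varepsilon)(1+1/L)+C/L\big]s|Y_t|\le(1-3\kappa)s|Y_t|,
\]
provided that $\varepsilon$ is small in terms of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
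If $\sigma$ has codimension zero, then $H=0$ and Lemma \ref{diffusive} gives the result. Now assume that every $P_a$ is tractable from $\Z^d$. Let $s_1<\dots<s_n$, with $n\le C$, be the positive values of the speed. Put
\[
G_k=\{y:\psi(y)\le(1-2\kappa)s_k|y|\}\quad(k\le n),\qquad G_{n+1}=\sigma^\perp .
\]
We show by a second induction, on $k$, that $P_\sigma$ is tractable from $G_k$.

\emph{Step 1: following the fluid path.} States with $|x^\perp|\le2L^8$ are covered by Lemma \ref{diffusive}. Cover the remaining range of $x^\perp$ by $O(L)$ disjoint dyadic cubes, each of diameter at most $\varepsilon'$ times its distance from $0$. Here $\varepsilon'$ is a constant that is small in terms of $\kappa$ and $\varepsilon$. We treat each cube separately, and only cubes that meet $G_k$ matter. Let $\bar y$ be a rational minimizer of $\psi$ on the part of the closed cube in $\sigma^\perp$, found by linear programming. Then
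\begin{equation}\label{base}
\psi(\bar y)<(1-\kappa)s_k|\bar y|\qquad\text{if }k\le n .
\end{equation}

Write $z_t=z_t(\bar y)$. Let $t_1$ be the first time at which
\[
\text{(a)}\ \ H(z_t)\le L^4,\qquad\text{(b)}\ \ \psi(z_t)\ge(1-\kappa)s(z_t)|z_t|,\qquad\text{or}\qquad\text{(c)}\ \ t=2^L .
\]
If several of these hold at $t_1$, we use the first. Condition (b) says that the velocity points almost at the origin. Along a segment the angle between $z_t$ and $-v$ does not decrease, so (b) can first hold only at the start of a segment. The polygon and the time $t_1$ are rational and can be computed in polynomial time.

Where (b) fails, the half-line from $z_t$ in the direction $v(z_t)$ stays at distance at least $\sqrt\kappa\,|z_t|$ from the origin. There are at most $C$ segments, so $|z_t|\ge c\max_{t'\le t}|z_{t'}|$ for $t\le t_1$. In particular, the length of the path up to time $t$ is at most $C|z_t|$. For $t<t_1$, by (\ref{height}), this length is at least $ts(z_t)\ge ctL^4/|z_t|$. Hence $t\le C|z_t|^2/L^4$ for $t\le t_1$. Every tame path from the cube therefore satisfies
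\begin{equation}\label{tube}
|Y_t-z_t|\le\varepsilon'|\bar y|+L\sqrt t\le C\varepsilon'|z_t|
\end{equation}
for $t\le t_1$, with $C$ independent of $\varepsilon'$.

Put $p=z_{t_1}$, so that $|p|\ge cL^8$. In cases (b) and (c) let $T=\lceil t_1\rceil$. In case (a) let $T=\lceil t_1+|p|^2/L^6\rceil$. In that case $\theta|p|\le CL^4$, and Lemma \ref{zone}(i) with $M=L^2$ gives $|z_t-p|\le C|p|/L$ for $t_1\le t\le T$. So in all cases (\ref{tube}) holds up to time $T$.

By (\ref{lead}), a tame path lies at each time $t\le T$ in $U_a$, where $a$ is the leading ray of $z_t$. This ray changes at most $C$ times. Thus, for $x$ in the cube and $t\le T$, the entry $P_\sigma^t(x,y)$ agrees up to a negligible error with that of a product of at most $C$ powers of matrices $P_a$. The switching times depend only on the cube, so this product is tractable. For $t>T$ we use $P_\sigma^t=P_\sigma^TP_\sigma^{t-T}$. It remains to show that $P_\sigma$ is tractable from a polyhedral set that contains $Y_T$ for all tame paths. In case (c) nothing more is needed.

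\emph{Step 2: case (a).} Here $|Y_0|\le C|p|\le L^4\sqrt T$ and $\theta\sqrt T\le L^4$. Lemma \ref{zone}(ii) gives $H(Y_T)\le CL^8$, and Lemma \ref{diffusive} applies.

\emph{Step 3: case (b).} Here $H(p)>L^4$, so $s(p)=s_j$ for some $j$. By (b) and Lemma \ref{fluid}(iii),
\[
(1-\kappa)s_j\le\psi(p)/|p|\le\psi(\bar y)/|\bar y| .
\]
With (\ref{base}) this gives $j<k$. By (\ref{tube}), $Y_T$ lies in a rational cube contained in $\{|y-p|\le\varepsilon|p|\}$. Let $x$ be a state of this cube, let $a$ be the leading ray of $p$, and write $A=A_a$ and $\mu_i=P_a^i(x,\cdot)$. We have $x\in A$, and the rows of $P_a$ and $P_\sigma$ agree on $A$. Telescoping $(\mu_i\mathbb I_A)P_\sigma^{t-i}$ over $0\le i\le t$ yields the exact identity
\begin{equation}\label{flux}
P_\sigma^t(x,y)=\mu_t(y)\mathbb I_A(y)+\sum_{i=1}^t\sum_{x',x''}\mu_{i-1}(x')P_a(x',x'')\big(\mathbb I_A(x')-\mathbb I_A(x'')\big)P_\sigma^{t-i}(x'',y).
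\end{equation}

Choose a polyhedral set $G'$ with $\{\psi(y)\le(1-3\kappa)s_j|y|\}\subset G'\subset G_j$. For this it suffices to approximate $s_j$ by a rational number and $|\cdot|$ by a polyhedral norm, each with a small constant relative error. By Lemma \ref{cross}, the terms of (\ref{flux}) with $x''\notin G'\cup\{H\le CL^4\}$ come from paths that are not tame. Their total is at most $te^{-cL^2}$. In the remaining terms, $P_\sigma^{t-i}(x'',y)$ is tractable by Lemma \ref{diffusive} and the induction on $k$. Hence the right-hand side of (\ref{flux}) is tractable.

Both inductions have bounded depth, and at each stage a term of the new formula is built from a bounded number of earlier formulas. So the number of summation variables stays bounded, and the construction takes polynomial time. Taking $k=n+1$, and finally $\sigma=\{0\}$, proves the theorem.
\end{proof}

\section{Poisson's equation}

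Call $g$ \emph{admissible} if it is a polynomial multiplied by the indicator of a rational polyhedron, which may be unbounded. Moments, tail events and indicators of single states are of this form. The variance constant of $g$ is
\[
\vartheta(g)=\pi(\bar g^2)+2\sum_{t\ge1}\pi(\bar g\,P^t\bar g).
\]

\begin{theorem}\label{poi}
Assume (A1)--(A3), and that $\varphi(x)>0$ for all $x\ne0$. Then $P$ has a unique invariant probability vector $\pi$. Given states $x,y$, a recurrent state $\alpha$ and an admissible function $g$, each of the numbers
\[
\pi(y),\quad\pi g,\quad D(x,y),\quad K(x,y),\quad Dg(x),\quad Kg(x),\quad\vartheta(g)
\]
is finite and can be computed with error $2^{-L}$ by a deterministic algorithm. The running time is polynomial in $L$ and in the length of $x,y,\alpha,g$ and the transition probabilities.
\end{theorem}

\begin{proof}
Let $L$ exceed the length of all the data, and put $\delta=\min_{|x|=1}\varphi(x)$. The values of $\varphi$ at the generators $\xi_a$ are positive rationals of length at most $CL$. So $2^{-CL}\le\delta\le C$.

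Since $\langle b(x),x\rangle=-\varphi(x)\le-\delta|x|$, the function $G(x)=(1+\delta^2|x|^2)^{1/2}$ has mean increment at most $\delta^2(C-2\delta|x|)/(2G(x))$. Its increments are bounded by $C\delta$. Hence, for every sufficiently small constant $c_0$, the function $V=e^{c_0G}$ satisfies
\begin{equation}\label{drift}
PV\le(1-c\delta^2)V+C\delta^2\,\mathbb I(|x|\le C/\delta).
\end{equation}
It follows that $P^tV\le e^{-c\delta^2t}V+C_1$ for a constant $C_1$.

We now argue as in \cite{HM11}. Put $\beta=1/(8C_1)$ and $\|\mu\|_\beta=\sum|\mu|(1+\beta V)$. For $x\ne x'$ put $m=\beta(V(x)+V(x'))$. If $m\le8$, then $|x-x'|\le C/\delta$, and Lemma \ref{couple} applies with $\varepsilon=1$. So for $t_0=\lceil C/\delta^2\rceil$,
\[
\|P^{t_0}(x,\cdot)-P^{t_0}(x',\cdot)\|_\beta\le1+\mathbb I(m>8)+\tfrac m2+\tfrac14\le\tfrac34(2+m).
\]
Thus $P^{t_0}$ contracts signed measures of total mass zero by the factor $3/4$. This gives existence and uniqueness of $\pi$, and
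\begin{equation}\label{mix}
\sum_y|P^t(x,y)-\pi(y)|V(y)\le CV(x)e^{-c\delta^2t}.
\end{equation}
We take $c_0$ so small that (\ref{mix}) also holds with $V^2$ in place of $V$, and $\pi V^2\le C$.

An admissible function satisfies $|g|\le2^{CL^2}V$. So all the series in the statement converge, and $Dg$ solves (\ref{poisson}). Take $T=2^{CL}$ with $\delta^2T\ge2^{3L}$. Since $V(x)\le\exp(C2^L)$, (\ref{mix}) gives
\begin{gather*}
\pi g\approx P^Tg(0),\qquad Dg(x)\approx\sum_{t<T}\big(P^tg(x)-P^Tg(0)\big),\\
\vartheta(g)\approx\sum_{|t|<T}\ \sum_{x',y'}P^T(0,x')\,\bar g(x')\,P^{|t|}(x',y')\,\bar g(y').
\end{gather*}
The errors here are at most $\exp(-2^L)$. As the jumps are bounded, all sums range over boxes of side $2^{CL}$. They are evaluated by Lemma \ref{barvinok} and by Theorem \ref{main}, applied with $CL^2$ in place of $L$.

By (\ref{mix}), $\alpha$ is accessible from every state. Then (\ref{drift}) implies $\E_x\sum_{t<T_\alpha}V(\Phi_t)<\infty$, see \cite[Chapter 14]{MT09}. Put $f_n=\sum_{t<n}P^t\bar g$. The strong Markov property gives
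\[
f_n(x)=\E_x\sum_{t<T_\alpha\wedge n}\bar g(\Phi_t)+\E_x[f_{n-T_\alpha}(\alpha);T_\alpha<n].
\]
Letting $n\to\infty$, we obtain $Kg(x)=Dg(x)-Dg(\alpha)$, as in \cite{LLZ22}. The entries of $\pi$, $D$ and $K$ correspond to $g=\mathbb I_{\{y\}}$.
\end{proof}

\section{MaxWeight and shortest-queue networks}

Consider $d$ queues with lengths $x\in\Z_+^d$. In each step at most one event occurs, and the total probability of an event is at most $1/2$.

There are finitely many arrival streams. With probability $\lambda_k$ a customer of stream $k$ arrives and joins a shortest queue in a given set $N_k$, ties being broken uniformly. Every queue belongs to some $N_k$.

There are also finitely many links. A link $l$ moves a customer from a queue $i$ either to a queue $j$ or out of the network. Its pressure $p_l(x)$ is $x_i-x_j$ or $x_i$, respectively. A schedule is a nonnegative rational vector $\mu=(\mu_l)$ from a finite set $\mathcal S$. The schedule that maximizes $\sum_l\mu_lp_l(x)^+$ is used, ties being broken in a fixed order. Each link with positive pressure then operates with probability $\mu_l$. This is the back-pressure policy of \cite{TE92}, and it is the MaxWeight policy when all links lead out of the network. Define
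\begin{equation}\label{netpot}
\varphi(x)=\max_{\mu\in\mathcal S}\sum_l\mu_lp_l(x)^+-\sum_k\lambda_k\min_{i\in N_k}x_i .
\end{equation}

\begin{corollary}\label{net}
Fix $d$, the sets $N_k$, the links, the schedules and a number $\lambda_{\min}>0$. Suppose that each queue $i$ has either a stream with $N_k=\{i\}$, or an exit link whose rate is positive in every schedule. Let rational numbers $\lambda_k\ge\lambda_{\min}$ be given as input. Then the conclusion of Theorem \ref{main} holds for the network. If $\varphi>0$ on $\R_+^d\setminus\{0\}$, so does the conclusion of Theorem \ref{poi}.
\end{corollary}

\begin{proof}
Extend the chain to $\Z^d$ by the same rules. Outside $\Z_+^d$, add each of the jumps $\pm e_i$ with probability $1/(8d)$. This does not change the drift, and $\Z_+^d$ remains closed.

Condition (A1) holds with the forms $x_i$ and $x_i-x_j$, together with integer multiples of $\sum_{l\in F}(\mu_l-\mu_l')p_l$ for all $\mu,\mu'\in\mathcal S$ and all sets $F$ of links.

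The function (\ref{netpot}) is convex on $\R^d$. The jump caused by link $l$ is $-\nabla p_l$. So minus the mean jump due to the links is a subgradient of the first term of (\ref{netpot}). Likewise, minus the mean jump due to arrivals is a subgradient of the second term. This is (A2).

At a state of $\Z_+^d$, an empty queue is a shortest queue for some stream, so the jump $e_i$ has probability at least $\lambda_{\min}/d$. When $x_i>0$, the hypothesis supplies the jump $e_i$ or the jump $-e_i$, the same one at all such states. With the added jumps, this gives (A3).

Finally, $p_l(x)^+\ge p_l(x^+)^+$, and hence
\[
\varphi(x)\ge\varphi(x^+)+\sum_k\lambda_k\max_{i\in N_k}x_i^- .
\]
So positivity of $\varphi$ on $\R_+^d\setminus\{0\}$ implies its positivity on $\R^d\setminus\{0\}$. By (\ref{mix}), $\pi$ is then carried by $\Z_+^d$.
\end{proof}

The positivity condition is the dual form of the usual requirement that the arrival rates lie strictly within capacity. We illustrate it with two classical models.

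\begin{example}\rm
For join-the-shortest-queue with $d$ heterogeneous servers there is one stream and one schedule. On $\R_+^d$ we have $\varphi(x)=\sum_i\mu_ix_i-\lambda\min_ix_i$. The hyperplanes do not depend on the $\mu_i$, so these can also be part of the input if they are bounded away from zero. Transition probabilities are computable in polynomial time at every load with $\lambda\ge\lambda_{\min}$. The same holds for $\pi$, $D$ and $K$ whenever $\lambda<\sum_i\mu_i$.
\end{example}

\begin{example}\rm
An $n\times n$ input-queued switch has $d=n^2$ queues, each with its own stream. The schedules are the permutation matrices multiplied by a constant $\mu$. By Birkhoff's theorem, the positivity condition holds if all row and column sums of $(\lambda_{ij})$ are smaller than $\mu$. Thus, for fixed $n$ and $\lambda_{ij}\ge\lambda_{\min}$, the stationary mean of each queue and its variance constant can be computed in polynomial time. Any set of ports may be close to saturation, and at unrelated rates.
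\end{example}

\section{Continuous-time Markov chains}

Let $Q=q(P-I)$, where $q>0$ is rational and $P$ satisfies (A1)--(A3). This includes the networks of Section 5 with Poisson arrivals and exponential service times. In the definitions of $D$, $K$ and the variance constant, sums over time are now replaced by integrals.

\begin{theorem}
For rational $t\ge0$, the entry $e^{tQ}(x,y)$ can be computed with error $2^{-L}$ in time polynomial in $L$ and in the length of the data. If $\varphi>0$ away from the origin, the conclusion of Theorem \ref{poi} holds for $Q$.
\end{theorem}

\begin{proof}
The invariant vector of $Q$ is $\pi$, and its two matrices are $D/q$ and $K/q$. Its variance constant is $(\vartheta(g)+\pi(\bar g^2))/q$. This gives the second statement.

For the first, write $e^{tQ}=\sum_jp_jP^j$, where the $p_j$ are the Poisson probabilities with mean $\lambda=qt\le2^{CL}$. If $\lambda\le L^6$, only polynomially many terms matter. Otherwise only the terms with $|j-\lambda|\le L\sqrt\lambda$ matter, and Fourier inversion gives
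\[
p_j\approx\frac1{2\pi}\int_{|y|\le L/\sqrt\lambda}\exp\big(\lambda(e^{iy}-1-iy)-i(j-\lambda)y\big)\,dy ,
\]
where $\pi$ now denotes the circle constant. The exponent is $O(L^2)$ in modulus. Truncate both exponential series after $L^3$ terms, integrate, and round the coefficients. This yields, in polynomial time, a polynomial in $j$ that is negligibly close to $p_j$. The sum over $j$ is then evaluated by Theorem \ref{main} and Lemma \ref{barvinok}.
\end{proof}

\section{Concluding remarks}

For chains in a fixed dimension that satisfy (A1)--(A3), we have shown that all transition probabilities are computable in polynomial time. When the potential is positive away from the origin, so are all entries of the two matrix solutions of Poisson's equation studied in \cite{LLZ22}. The finite phase space of the classical theory is replaced by a polynomial approximation space in the diffusive regime, and by a bounded number of applications of (\ref{flux}) elsewhere.

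These are complexity results. The degree of the polynomial given by our proof is large and grows with the dimension and the number of cones, and we have not implemented the algorithm. All errors are absolute, so computing probabilities as small as $e^{-|x|}$ to relative accuracy is a separate problem. Two further extensions are left open. One is to allow unbounded jumps and modulating phases, as in chains of $GI/G/1$-type. The other is to treat drifts that are monotone but have no potential, for which the smoothing inequality in (\ref{brezis}) is not available.

\end{document}
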